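\documentclass[11pt,reqno]{amsart}
\usepackage{amssymb,amsthm,mathtools,enumerate}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\tp}{{\scriptscriptstyle\mathsf{T}}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\VV}{\mathbb{V}}
\newcommand{\WW}{\mathbb{W}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\fn}{\mathfrak{n}}
\newcommand{\reg}{\mathrm{reg}}
\let\O\undefined
\DeclareMathOperator{\O}{O}
\DeclareMathOperator{\GL}{GL}
\DeclareMathOperator{\Sym}{\mathsf{S}}
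\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Gr}{Gr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\ED}{\mathsf{ED}}
\DeclareMathOperator{\Eu}{Eu}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator*{\Res}{Res}
\allowdisplaybreaks

\begin{document}
\title{Euclidean distance degree of Schubert varieties}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give an explicit formula for the Euclidean distance degree of every Schubert variety in the quadratic model of every Grassmannian. Lai, Lim, and Ye treated the smooth ones and left the rest as an open problem. The formula comes from a more general one, valid for any subvariety in general position in a Grassmannian or a two-step flag manifold. For longer flags the same expression is an upper bound, and it can be strict for three steps. As a consequence, for fixed $k$ the largest Euclidean distance degree of a Schubert variety of $k$-planes in $\RR^n$ has order $n^{k(k+1)/2}$, while that of the Grassmannian itself has order $n^k$.
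\end{abstract}
\maketitle

\section{Euclidean distance degree}\label{sec:ed}

Let $\mathcal{M}$ be an irreducible closed subvariety of the space $\Sym^2(\CC^n)$ of complex symmetric matrices. Its \emph{Euclidean distance degree} $\ED(\mathcal{M})$ \cite{DHOST} counts the stationary points of
\[
\delta_A(X) = \tfrac12 \tr\bigl((X-A)^2\bigr)
\]
on the smooth locus of $\mathcal{M}$, where $A$ is a generic symmetric matrix. For a real variety one takes the degree of its complex Zariski closure. The number measures the algebraic complexity of the nearest point problem on $\mathcal{M}$.

Lai, Lim, and Ye \cite{LLY} showed that the isospectral model of a flag manifold has Euclidean distance degree
\begin{equation}\label{eq:LLY}
\binom{n}{k_1,k_2-k_1,\dots,n-k_p},
\end{equation}
whatever the eigenvalues used in the model. This gives $\binom nk$ for the Grassmannian, and a binomial coefficient for each Schubert variety that is itself a smaller Grassmannian. They asked for the degree of an arbitrary Schubert variety in a Grassmannian. All the remaining ones are singular, and their stationary points can no longer be read off an eigenvalue decomposition.

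We answer this question by extending \eqref{eq:LLY} from the flag manifold to its subvarieties. Up to sign and an additive constant, $\delta_A$ is the derivative at $\varepsilon=0$ of a sum of logarithms of Gram determinants for the bilinear form $I+\varepsilon A$. If we replace the derivative by a difference quotient, the stationary points can be counted by intersection theory. The main step is to show that none of them is lost as $\varepsilon\to0$. This holds for flags with at most two steps and can fail for three.

\subsection*{Prior works and contributions}
The value $\binom nk$ was also obtained by Friedman and Ho\c{s}ten \cite{FH}. The works closest to ours, after \cite{LLY}, are the following two. Friedman, Rosana, and Sturmfels \cite[Section~6]{FRS} computed the degrees of the Schubert varieties of $2$-planes in $\RR^4$ and $\RR^5$, and proposed a formula for $2$-planes in $\RR^n$ \cite[Conjecture~6.5]{FRS}. Friedman, Ho\c{s}ten, and Rosana \cite{FHR} determined the degrees of products of Grassmannians and made a computational study of $3$-planes in $\RR^6$. Both papers also study the Grassmann distance degree, for which $A$ is restricted to lie on the Grassmannian. We do not consider that invariant.

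Our contributions are the formula for subvarieties of flag manifolds (Theorem~\ref{thm:flag}), its evaluation for all Schubert varieties in all Grassmannians (Theorem~\ref{thm:Schubert}), and the order of growth of the resulting numbers (Theorem~\ref{thm:growth}). The case $k=2$, which is the subject of the conjecture above, is Corollary~\ref{cor:lines}.

Several ingredients are borrowed. Characteristic classes and Euler characteristics were applied to Euclidean distance degrees in \cite{AH,MRW}. Their relation to graphs of logarithmic differentials appears in \cite{Aluffi,Ginsburg,Huh}. The class $\sigma$ below is, up to signs, a Segre--Schwartz--MacPherson class; for Grassmannians other formulas for it are due to Promtapan and Rim\'anyi \cite{PR}. Chern classes of Schubert cells are computed by the method of Aluffi and Mihalcea \cite{AM}. The Euler obstructions of Grassmannian Schubert varieties are known from \cite{BF,BFL}.

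\subsection*{Notations and conventions}
Varieties are complex unless stated otherwise, and ``generic'' means in a suitable dense Zariski open set. We write $Y_{\reg}$ for the smooth locus of $Y$, $\TT$ and $\TT^*$ for tangent and cotangent bundles, and $\PP(\cE)$ for the bundle of lines in a vector bundle $\cE$. Intersection theory follows \cite{Fulton}. We write $\Eu_Y$ for the local Euler obstruction and $c_*$ for MacPherson's transformation from constructible functions to homology \cite{Mac}. It commutes with proper pushforward, and $c_*(\Eu_Y)$ is the Chern--Mather class of $Y$, which is $c(\TT Y)$ when $Y$ is smooth.

Let $[n]=\{1,\dots,n\}$ and $\EE_j=\spn\{e_1,\dots,e_j\}$. For $J=\{j_1<\dots<j_k\}\subseteq[n]$ we put $\ell(J)=\sum_r(j_r-r)$, and we write $[u^{J-1}]F$ for the coefficient of $u_1^{j_1-1}\cdots u_k^{j_k-1}$ in the Taylor series of $F$ at the origin. We write $K\le J$ if the $r$th smallest element of $K$ is at most $j_r$ for every $r$.

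\section{Models of Schubert varieties}\label{sec:model}

Fix integers $0=k_0<k_1<\dots<k_p<k_{p+1}=n$ and distinct numbers $b=(b_1,\dots,b_{p+1})$. Let $\cF$ be the variety of flags $\VV=(\VV_1\subset\dots\subset\VV_p)$ in $\CC^n$ with $\dim\VV_j=k_j$. Put $\VV_0=0$, $\VV_{p+1}=\CC^n$, and $d=\dim\cF$.

We will need to vary the inner product. Throughout, $Q$ and $Q'$ are invertible complex symmetric matrices, viewed as bilinear forms. Let $U_Q\subseteq\cF$ be the open set of flags such that $Q$ is nondegenerate on every $\VV_j$. For $\VV\in U_Q$, let $X_Q(\VV)$ be the matrix that acts as $b_j$ on the $Q$-orthogonal complement of $\VV_{j-1}$ in $\VV_j$, for $j=1,\dots,p+1$.

\begin{lemma}\label{lem:X}
Let $\VV\in\cF$ and $X\in\CC^{n\times n}$ satisfy $(X-b_jI)\VV_j\subseteq\VV_{j-1}$ for $j=1,\dots,p+1$. Then $QX$ is symmetric if and only if $\VV\in U_Q$ and $X=X_Q(\VV)$.
\end{lemma}
\begin{proof}
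As the $b_j$ are distinct, $X$ is diagonalizable and $\VV_j$ is the sum of its first $j$ eigenspaces. The matrix $QX$ is symmetric exactly when the eigenspaces are mutually $Q$-orthogonal, and in that case each of them is nondegenerate.
\end{proof}

So $X_I$ is an isomorphism from $U_I$ onto the closed set of complex symmetric matrices similar to $\diag(b_1I_{k_1},\dots,b_{p+1}I_{n-k_p})$. Its real points form the isospectral model in \cite{LLY}. For $p=1$ and eigenvalues $a,b$ they form the quadratic model $\Gr_{a,b}(k,n)$.

\begin{definition}
The \emph{isospectral model} of an irreducible closed subvariety $Y\subseteq\cF$ that meets $U_I$ is $Y_b\coloneqq X_I(Y\cap U_I)\subseteq\Sym^2(\CC^n)$.
\end{definition}

A \emph{Schubert cell} in $\cF$ is an orbit of the group $B$ of invertible upper triangular matrices, and its closure is a \emph{Schubert variety}. The use of the standard reference flag is no restriction, since all real complete flags are equivalent under $\O_n(\RR)$. In the Grassmannian, the Schubert varieties are
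\[
\Omega_J=\{\VV\in\Gr(k,\CC^n):\dim(\VV\cap\EE_{j_r})\ge r,\; r=1,\dots,k\},\qquad J=\{j_1<\dots<j_k\}\subseteq[n].
\]
The open cell $\Omega_J^\circ$ is an affine space of dimension $\ell(J)$ defined over $\RR$. Hence the isospectral model of $\Omega_J$ is the Zariski closure of the real \emph{quadratic model}
\[
\Omega_{a,b}(J)\coloneqq\{X\in\Gr_{a,b}(k,n):\text{the last $n-j_r$ rows of $X-bI$ have rank}\le k-r,\; r=1,\dots,k\}.
\]
For $(a,b)=(1,0)$ this is the model by projection matrices studied in \cite{FHR,FRS}.

All the degrees $\ED(\Omega_{a,b}(J))$ are governed by one rational function for each $k$. Let
\begin{align}
R_k(u)&\coloneqq\sum_{S\subseteq[k]}\;\prod_{\substack{r,s\in S\\ r\le s}}\frac{u_r+u_s+2u_ru_s}{1-u_ru_s}\prod_{\substack{r\in S\\ s\in[k]\setminus S}}\frac{u_r+u_s+2u_ru_s}{u_r-u_s},\label{eq:R}\\
F_k(u)&\coloneqq\frac{R_k(u)^2}{\prod_{r=1}^k(1+u_r)^2}\prod_{1\le r<s\le k}\frac{u_s-u_r}{1+2u_r+u_ru_s}.\label{eq:F}
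\end{align}
The simple poles along $u_r=u_s$ in \eqref{eq:R} cancel because $R_k$ is symmetric, so both functions are regular at the origin. We will prove that
\begin{equation}\label{eq:main}
\ED\bigl(\Omega_{a,b}(J)\bigr)=\sum_{K\le J}(-1)^{\ell(J)-\ell(K)}P_{K,J}(1)\,[u^{K-1}]\Bigl(F_k(u)\prod_{r=1}^k(1+u_r)\Bigr).
\end{equation}
Here $P_{K,J}$ is the Kazhdan--Lusztig polynomial of $\Omega_J$ along $\Omega_K^\circ$, given by the explicit rule of Lascoux and Sch\"utzenberger \cite{LS}. When $J$ contains no two consecutive integers, \eqref{eq:main} reduces to the single coefficient $[u^{J-1}]F_k$.

\section{Euclidean distance degree of subvarieties of the flag manifold}\label{sec:flag}

We first define the two classes in our formula. Each $\xi\in\CC^{n\times n}$ induces a tangent vector to $\cF$ at $\VV$, and the pairing $\tr(N\xi)$ identifies
\[
\TT^*_\VV\cF=\fn_\VV\coloneqq\{N\in\CC^{n\times n}:N\VV_j\subseteq\VV_{j-1},\;j=1,\dots,p+1\}.
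\]
Let $\cE$ be the $\GL_n(\CC)$-equivariant vector bundle of rank $d+1$ on $\cF$ with fibers
\[
\cE_\VV=\{(X,t)\in\CC^{n\times n}\oplus\CC:(X-tb_jI)\VV_j\subseteq\VV_{j-1},\;j=1,\dots,p+1\}.
\]
The coordinate $t$ gives an exact sequence $0\to\TT^*\cF\to\cE\to\mathcal{O}\to0$. Let $\pi:\PP(\cE)\to\cF$ be the projection, let $h=c_1(\mathcal{O}(1))$, and let $\Gamma\subseteq\PP(\cE)$ be the closure of $\{(\VV,[X_I(\VV):1]):\VV\in U_I\}$.

Fix an irreducible closed subvariety $Y\subseteq\cF$. Let $\nu:\widetilde Y\to Y\subseteq\cF$ be a resolution of its Nash blowup that is an isomorphism over $Y_\reg$. Then $\TT Y_\reg$ extends to a subbundle $\mathcal{T}\subseteq\nu^*\TT\cF$. Define
\begin{equation}\label{eq:classes}
\sigma\coloneqq\pi_*\Bigl(\frac{[\Gamma]}{1-h}\Bigr),\qquad \gamma(Y)\coloneqq\nu_*c(\mathcal{T}^*)
\end{equation}
in $H^*(\cF)$. Thus $\gamma(Y)$ is the Chern--Mather class with its part of codimension $i$ in $Y$ multiplied by $(-1)^i$.

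Let $\O(Q)=\{g:g^\tp Qg=Q\}$. By Lemma~\ref{lem:X}, the points added to the graph in forming $\Gamma$ lie in $\PP(\Lambda_I)$, where
\[
\Lambda_Q\coloneqq\{(\VV,X)\in\TT^*\cF:QX\text{ is symmetric}\}.
\]
The hypothesis $p\le2$ enters our argument only through the next lemma. Its proof uses the tangent space method of Richardson \cite{Richardson}.

\begin{lemma}[Finiteness of orbits]\label{lem:orbits}
\leavevmode
\begin{enumerate}[\upshape(i)]
\item The group $\O(Q)$ has finitely many orbits on $\cF$, and $\Lambda_Q$ is the union of their conormal bundles. In particular $\dim\Lambda_Q=d$.
\item If $p\le2$, then $\O(Q)$ has finitely many orbits on $\Lambda_Q$, and each is stable under $X\mapsto cX$, $c\in\CC^\times$.
\end{enumerate}
\end{lemma}
\begin{proof}
We may take $Q=I$. Consider triples $z=(\VV,\WW,X)$, where $\VV\in\cF$, $\WW$ is a flag of the same type as $\VV^\perp$, and $X\in\fn_\VV\cap\fn_\WW$. The involution $\theta(\VV,\WW,X)=(\WW^\perp,\VV^\perp,X^\tp)$ satisfies $\theta(gz)=g^{-\tp}\theta(z)$, and its fixed locus is $\Lambda_I$. Let $O$ be a $\GL_n(\CC)$-orbit of triples and $z\in O\cap\Lambda_I$. A tangent vector to $O\cap\Lambda_I$ at $z$ has the form $\xi z$ and is fixed by $\theta$, so it equals $\frac12(\xi-\xi^\tp)z$. Every $\O(I)$-orbit in $O\cap\Lambda_I$ is therefore open in it, and there are finitely many of them.

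The triples with $X=0$ form finitely many $\GL_n(\CC)$-orbits by the Bruhat decomposition. Moreover $X$ is symmetric exactly when $\tr(X\xi)=0$ for all skew-symmetric $\xi$. This proves (i).

For (ii) we show that all triples form finitely many $\GL_n(\CC)$-orbits. Put $\VV_3=\WW_3=\CC^n$, and also $\VV_2=\WW_2=\CC^n$ if $p=1$. Choose a decomposition $\CC^n=\bigoplus_{i,j=1}^3H_{ij}$ in which $\VV_r$ is the sum of the terms with $i\le r$ and $\WW_r$ is the sum of those with $j\le r$. The blocks of $X$ that may be nonzero are
\[
\begin{array}{c|cccc}
 & H_{22} & H_{23} & H_{32} & H_{33}\\ \hline
H_{11} & X_1 & X_5 & X_6 & X_9\\
H_{12} & 0 & X_3 & 0 & X_7\\
H_{21} & 0 & 0 & X_4 & X_8\\
H_{22} & 0 & 0 & 0 & X_2
\end{array}
\]
It suffices to make all entries $0$ or $1$ using the common stabilizer of the two flags. We may change basis in each $H_{ij}$. We may also conjugate by $I+\phi$, where $\phi:H_\beta\to H_\alpha$ and $\alpha<\beta$ in the product order. If $\beta\le22$, then $X\phi=0$, and the only effect is to add rows of block $\beta$ to rows of block $\alpha$. If $\alpha\ge22$, then $\phi X=0$, and the only effect is to add columns of block $\alpha$ to columns of block $\beta$.

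Recall that a representation of a quiver of type $A$ consists of partial permutation matrices in suitable bases. We call their nonzero entries pivots. Apply this to $(X_1,X_2)$, to $X_3$, and to $X_4$, which involve disjoint sets of spaces. Use the pivots of $X_1,X_2,X_3,X_4$, in this order, to clear the other entries in their rows and columns. Every operation needed is allowed, and none disturbs the row or column of an earlier pivot. Set these rows and columns aside. In what remains, $X_1,\dots,X_4$ vanish, and we are free to change basis in the remaining parts of the six displayed spaces other than $H_{22}$. Now $(X_5,X_6)$ and $(X_7,X_8)$ are representations of type $A$ on disjoint sets of spaces. Reduce them, and use their pivots to clear the corresponding rows and columns of $X_9$. The rest of $X_9$ lies in rows and columns with no other nonzero entry, so it can be put in rank normal form. This proves finiteness. Finally, $\CC^\times$ permutes the finitely many orbits, and it does so trivially because it is a divisible group.
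\end{proof}

\begin{lemma}\label{lem:indep}
The class $\sigma$ does not depend on $b$.
\end{lemma}
\begin{proof}
Let $b$ vary in the smooth connected variety $\mathcal{B}$ of tuples of distinct complex numbers, and take the closure of the union of the graphs in $\cF\times\PP^{n^2}\times\mathcal{B}$. By Lemma~\ref{lem:X}, its part with $t\ne0$ is isomorphic to $U_I\times\mathcal{B}$. The part of any fiber with $t=0$ lies in $\PP(\Lambda_I)$, of dimension $d-1$. So the fiber over $b$, as a $d$-cycle, is the variety $\Gamma$ for that $b$ with multiplicity one. These cycles are algebraically equivalent \cite[Chapter~10]{Fulton}, hence homologous.
\end{proof}

We next express $\delta_A$ as a derivative. Since $\tr(X^2)$ is constant on the isospectral model, $\delta_A$ has the same stationary points as $\tr(AX)$. If $Q=g^\tp g$, then $X_I(g\VV)=gX_Q(\VV)g^{-1}$. After replacing $g^\tp Ag$ by $A$, we see that $\ED((gY)_b)$ is the number of stationary points of
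\[
f_{Q,A}(\VV)=\tr\bigl(Q^{-1}AX_Q(\VV)\bigr)
\]
on $Y_\reg\cap U_Q$, for generic symmetric $A$. Let the columns of $Z_j$ be a basis of $\VV_j$, and put $b_{p+2}=0$. Then $X_Q=\sum_{j=1}^{p+1}(b_j-b_{j+1})\Pi_j$, where $\Pi_j=Z_j(Z_j^\tp QZ_j)^{-1}Z_j^\tp Q$. The derivative of $\log\det(Z_j^\tp QZ_j)$ in the direction $\xi Z_j$ is $2\tr(\Pi_j\xi)$. Hence the multivalued function
\begin{equation}\label{eq:Phi}
\Phi_{Q,Q'}=\sum_{j=1}^{p+1}(b_j-b_{j+1})\log\frac{\det(Z_j^\tp Q'Z_j)}{\det(Z_j^\tp QZ_j)}
\end{equation}
on $U_Q\cap U_{Q'}$ has differential $2(X_{Q'}-X_Q)$. The derivative of $\Phi_{Q,Q+\varepsilon A}$ at $\varepsilon=0$ is $f_{Q,A}$. So the $1$-forms
\begin{equation}\label{eq:omega}
\omega_\varepsilon\coloneqq\frac{X_{Q+\varepsilon A}-X_Q}{\varepsilon}\quad(\varepsilon\ne0),\qquad \omega_0\coloneqq\tfrac12\,df_{Q,A}
\end{equation}
form a holomorphic family.

Let $C_Y\subseteq\TT^*\cF$ be the closure of the conormal bundle of $Y_\reg$. It has dimension $d$. Call a $1$-form on an open subset of $\cF$ \emph{good} if it meets $C_Y$ only over $Y_\reg$ and does so transversely. The points of intersection are then the zeros of its restriction to $Y_\reg$, and these zeros are simple.

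\begin{lemma}\label{lem:good}
For generic $(Q,Q')$ the form $X_{Q'}-X_Q$ is good, and for generic $(Q,A)$ the form $\omega_0$ is good. In each case the number of zeros on $Y_\reg$ is finite and generically constant, and generically the zeros avoid any given proper closed subset of $Y$.
\end{lemma}
\begin{proof}
For $\eta\in\fn_\VV$ and $g=e^{s\eta}$ we have $X_{g^\tp Qg}(\VV)=g^{-1}X_Q(\VV)g$. The derivative at $s=0$ is $[X_Q(\VV),\eta]$, and this ranges over $\fn_\VV$ because the $b_j$ are distinct. So both forms, as functions of $\VV$ and the parameters, are submersions to $\TT^*\cF$. Now apply generic smoothness, noting that the part of $C_Y$ over a proper closed subset of $Y$ has dimension less than $d$.
\end{proof}

Fix a Whitney stratification $Y=\bigsqcup Y_\alpha$, so that a covector in $C_Y$ over a point of $Y_\alpha$ annihilates $\TT Y_\alpha$. For $Q=g^\tp g$, the $\O(Q)$-orbits are the translates by $g^{-1}$ of the $\O(I)$-orbits. By Kleiman's theorem \cite{Kleiman} and Lemma~\ref{lem:orbits}(i), for generic $(Q,Q')$ the strata, the $\O(Q)$-orbits, and the $\O(Q')$-orbits have linearly independent conormal spaces at every common point. That is,
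\begin{equation}\label{eq:trans}
(\VV,N)\in C_Y,\quad(\VV,X)\in\Lambda_Q,\quad(\VV,X')\in\Lambda_{Q'},\quad N+X+X'=0\;\Longrightarrow\; N=X=X'=0.
\end{equation}

\begin{proposition}\label{prop:count}
For generic $(Q,Q')$, the function $\Phi_{Q,Q'}$ has exactly $\int_\cF\gamma(Y)\sigma^2$ stationary points on $Y_\reg\cap U_Q\cap U_{Q'}$.
\end{proposition}
\begin{proof}
If $Y$ is a point, both numbers are $1$, so let $m=\dim Y\ge1$. Take a resolution of $\Gamma$ that is an isomorphism over $U_I$. Write $Q=g^\tp g$ and $Q'=(g')^\tp g'$, and let $\widetilde\Gamma,\widetilde\Gamma'$ be its translates by $g^{-1}$ and $(g')^{-1}$. By Kleiman's theorem, the map $\widetilde Y\times\widetilde\Gamma\times\widetilde\Gamma'\to\cF^3$ is transverse to the small diagonal. So
\[
\mathcal{Z}=\widetilde Y\times_\cF\widetilde\Gamma\times_\cF\widetilde\Gamma'
\]
is smooth and projective of pure dimension $m$. The pullback of $\cE$ to $\mathcal{Z}$ contains the annihilator $\mathcal{N}\subseteq\TT^*\cF$ of $\mathcal{T}$ and two tautological line bundles $\mathcal{L},\mathcal{L}'$, with first Chern classes $-h,-h'$. Consider the addition map
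\[
\psi:\mathcal{N}\oplus\mathcal{L}\oplus\mathcal{L}'\to\cE
\]
between bundles of ranks $d-m+2$ and $d+1$.

Let $(N,(X,t),(X',t'))$ be a nonzero element of its kernel over the flag $\VV$. Then $N\in C_Y$, $t+t'=0$, and $N+X+X'=0$. The case $t=0$ is excluded by \eqref{eq:trans}. So Lemma~\ref{lem:X} gives $\VV\in U_Q\cap U_{Q'}$ and $X_{Q'}(\VV)-X_Q(\VV)\in C_Y$, and Lemma~\ref{lem:good} gives $\VV\in Y_\reg$. Over $Y_\reg\cap U_Q\cap U_{Q'}$ the map $\mathcal{Z}\to Y$ is an isomorphism, and the induced map $\mathcal{L}'\to\cE/(\mathcal{N}\oplus\mathcal{L})\cong\TT^*Y_\reg$ is the restriction of $X_{Q'}-X_Q$. Hence the degeneracy scheme of $\psi$ is reduced and consists of the stationary points. By the Thom--Porteous formula \cite[Theorem~14.4]{Fulton}, their number is
\[
\int_{\mathcal{Z}}c_m(\cE-\mathcal{N}-\mathcal{L}-\mathcal{L}')=\int_{\mathcal{Z}}\frac{c(\mathcal{T}^*)}{(1-h)(1-h')}=\int_\cF\gamma(Y)\sigma^2.
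\]
The last equality holds because $\mathcal{Z}$ is the transverse preimage of the diagonal.
\end{proof}

To pass from $\Phi_{Q,Q+\varepsilon A}$ to $f_{Q,A}$, we must exclude the directions in which a stationary point could escape to infinity.

\begin{lemma}[No solutions at infinity]\label{lem:escape}
Suppose $p\le2$ or $Y=\cF$, and let $(Q,A)$ be generic. If $(\VV,X)\in\Lambda_Q$, $(\VV,N)\in C_Y$, and $QN+AX$ is symmetric, then $X=N=0$.
\end{lemma}
\begin{proof}
The conditions are closed and homogeneous in $(X,N)$, and $\cF$ is projective. So the pairs $(Q,A)$ for which the conclusion fails form a closed set, and it suffices to find one pair outside it. Fix a generic $Q$. If $X=0$, then $(\VV,N)\in\Lambda_Q\cap C_Y$ and $N=0$ by \eqref{eq:trans}. It remains to show that $X=0$ when $A$ is generic.

If $Y=\cF$, then $N=0$. As $QX$ and $AX$ are symmetric, the nilpotent matrix $X$ commutes with $Q^{-1}A$. The latter has distinct eigenvalues, so $X=0$.

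Now let $p\le2$. By Lemma~\ref{lem:orbits}(ii), we can partition $\{(\VV,X)\in\Lambda_Q:\VV\in Y,\;X\ne0\}$ into finitely many smooth locally closed sets $\Sigma$, each of which is stable under scaling of $X$, is contained in one $\O(Q)$-orbit, and lies over one stratum $Y_\alpha$. The functions
\[
\lambda_A(\VV,X)=\tr(Q^{-1}AX)
\]
have no common zero on $\Sigma$ as $A$ varies, because $XQ^{-1}$ is symmetric and nonzero. By Bertini's theorem, $0$ is a regular value of $\lambda_A|_\Sigma$ for generic $A$. On the other hand $\lambda_A$ is homogeneous of degree one in $X$, so it vanishes at each of its stationary points on $\Sigma$. Hence it has no stationary point on any $\Sigma$.

Suppose $(\VV,X,N)$ satisfies the hypotheses and $(\VV,X)\in\Sigma$. Any tangent vector to $\Sigma$ at this point is induced by some $\xi$ with $Q\xi$ skew-symmetric. Its image in $\TT_\VV\cF$ is tangent to $Y_\alpha$, so $\tr(N\xi)=0$. With respect to $Q$, the matrices $X$, $Q^{-1}A$, and $N+Q^{-1}AX$ are self-adjoint, while $\xi$ is skew-adjoint. The derivative of $\lambda_A$ along our vector is therefore
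\[
\tr\bigl(Q^{-1}A[\xi,X]\bigr)=-2\tr(Q^{-1}AX\xi)=2\tr(N\xi)=0.
\]
So $(\VV,X)$ is a stationary point of $\lambda_A|_\Sigma$, a contradiction.
\end{proof}

\begin{theorem}\label{thm:flag}
Let $Y\subseteq\cF$ be an irreducible closed subvariety and let $g\in\GL_n(\CC)$ be generic. Then
\begin{equation}\label{eq:flag}
\ED\bigl((gY)_b\bigr)\le\int_\cF\gamma(Y)\,\sigma^2,
\end{equation}
with equality if $p\le2$ or $Y=\cF$. The right side does not depend on $b$. If $Y$ is a Schubert variety, the same statements hold for $g=I$.
\end{theorem}
\begin{proof}
Choose $(Q,A)$ generic. Then Lemma~\ref{lem:good} and Proposition~\ref{prop:count} apply to $(Q,Q+\varepsilon A)$ for $\varepsilon=1$, and hence for all but finitely many $\varepsilon$. The left side of \eqref{eq:flag} counts the zeros of $\omega_0$ on $Y_\reg$, and the right side counts those of $\omega_\varepsilon$ for small $\varepsilon\ne0$. The zeros of $\omega_0$ are simple. So they have disjoint neighborhoods in $Y$, each containing exactly one zero of $\omega_\varepsilon$ for all small $\varepsilon$. This proves \eqref{eq:flag}.

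Suppose the inequality is strict. Then there are $\varepsilon_i\to0$ and zeros $\VV^{(i)}$ of $\omega_{\varepsilon_i}|_{Y_\reg}$ outside these neighborhoods. We may assume $\VV^{(i)}\to\VV\in Y$. Put $X_i=X_Q(\VV^{(i)})$ and $N_i=\omega_{\varepsilon_i}(\VV^{(i)})\in C_Y$. Both $QX_i$ and $(Q+\varepsilon_iA)(X_i+\varepsilon_iN_i)$ are symmetric, so
\begin{equation}\label{eq:sym}
QN_i+AX_i+\varepsilon_iAN_i\quad\text{is symmetric.}
\end{equation}
If $(X_i,N_i)$ has a convergent subsequence, then $\VV\in U_Q$ by Lemma~\ref{lem:X}, and $\omega_0(\VV)\in C_Y$ by continuity. As $\omega_0$ is good, $\VV$ is one of its zeros on $Y_\reg$, contrary to the choice of $\VV^{(i)}$. So $(X_i,N_i)$ tends to infinity. Divide it by its Hermitian norm and pass to a limit $(X,N)\ne0$ along a subsequence. Then $(\VV,X)\in\Lambda_Q$, $(\VV,N)\in C_Y$, and $QN+AX$ is symmetric by \eqref{eq:sym}. Lemma~\ref{lem:escape} excludes this when $p\le2$ or $Y=\cF$.

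Independence of $b$ is Lemma~\ref{lem:indep}. Finally, our conditions on $g$ involve only $Q=g^\tp g$, and a generic $Q$ has this form with $g\in B$ by Cholesky factorization. For a Schubert variety and $g\in B$ we have $gY=Y$.
\end{proof}

For $Y=\cF$, the equation $X_Q=X_{Q'}$ says that $X_Q$ commutes with $Q^{-1}Q'$. Its solutions are the flags spanned by eigenvectors of $Q^{-1}Q'$, so Theorem~\ref{thm:flag} contains \eqref{eq:LLY}. The theorem also has a topological form, which will not be needed later.

\begin{corollary}\label{cor:Euler}
Let $p\le2$, let $Y$ and $g$ be as in Theorem~\ref{thm:flag}, and let $Q,Q'$ be generic. Then
\[
\ED\bigl((gY)_b\bigr)=(-1)^{\dim Y}\chi(Y\cap U_Q\cap U_{Q'};\Eu_Y),
\]
where $\chi(\,\cdot\,;\Eu_Y)$ is the Euler characteristic weighted by $\Eu_Y$.
\end{corollary}
\begin{proof}
We compute $\sigma$ with $b_j=2(p+1-j)$. Let $Z(\VV)\in\GL_n(\CC)$ be a local frame whose first $k_j$ columns $Z_j$ span $\VV_j$. Then $\Delta=\prod_{j\le p}\det(Z_j^\tp Z_j)$ is a local equation of the hypersurface $D=\cF\setminus U_I$. The local splitting $(X,t)\mapsto(\tr(X\,dZ\,Z^{-1}),t)$ of $\cE$ takes $(X_I,1)$ to $(d\Delta/\Delta,1)$. So $\Gamma$ is the blowup of the ideal generated by $\Delta$ and its partial derivatives, and $h=\pi^*D-E$ on $\Gamma$, where $E$ is the exceptional divisor. For this blowup, Aluffi's formula \cite{Aluffi} states that
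\[
c_*(1_{\cF\setminus D})=c(\TT\cF)\,\pi_*\Bigl(\frac{[\Gamma]}{1+\pi^*D-E}\Bigr).
\]
By \cite{Schurmann}, $c_*(\varphi)c_*(\varphi')=c(\TT\cF)c_*(\varphi\varphi')$ whenever $\varphi,\varphi'$ are constructible for transverse Whitney stratifications. Applying this twice to $\Eu_Y\cdot1_{U_Q}\cdot1_{U_{Q'}}$ shows that the weighted Euler characteristic is $\int_\cF c_*(\Eu_Y)\bigl(\pi_*([\Gamma]/(1+h))\bigr)^2=(-1)^{\dim Y}\int_\cF\gamma(Y)\sigma^2$.
\end{proof}

The restriction on $p$ cannot be dropped, even for smooth Schubert varieties.

\begin{proposition}\label{prop:sharp}
Let $\cF$ be the variety of complete flags in $\CC^4$, let $Y=\{\VV:\VV_1\subseteq\EE_2\subseteq\VV_3\}$, and let $b=(3,2,1,0)$. Then $\ED(Y_b)<\int_\cF\gamma(Y)\sigma^2$.
\end{proposition}
\begin{proof}
As $Y$ is $B$-stable, we may take $Q=I$ in the proof of Theorem~\ref{thm:flag}. Choose bases $v,v'$ of $\EE_2$ and $w,w'$ of $\EE_2^\perp$ consisting of isotropic vectors with $v^\tp v'=w^\tp w'=1$. The flags generated by
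\[
v+\tfrac12y_1v',\qquad w+y_2v'+\tfrac12y_3w',\qquad v'
\]
form a chart of $Y$. The Gram matrix of these three vectors is $\begin{bsmallmatrix}y_1&y_2&1\\y_2&y_3&0\\1&0&0\end{bsmallmatrix}$, with leading principal minors $y_1$, $y_1y_3-y_2^2$, and $-y_3$. Put $\phi(y)=\log\bigl(y_1y_3(y_1y_3-y_2^2)\bigr)$ and $a=(v^\tp Av,v^\tp Aw,w^\tp Aw)$. By \eqref{eq:Phi},
\[
\Phi_{I,I+\varepsilon A}(\varepsilon y)=\phi(y+a)-\phi(y)+O(\varepsilon),
\]
locally uniformly where the right side is defined. Take $y=(1,3,3)$ and $a=(-5,5,-15)$. Then $\nabla\phi(y+a)=\nabla\phi(y)=(\frac12,1,\frac16)$, and
\[
\nabla^2\phi(y+a)-\nabla^2\phi(y)=\frac5{72}\begin{bmatrix}9&-18&0\\-18&-3&-6\\0&-6&1\end{bmatrix}
\]
is invertible. This stationary point persists for nearby $a$, hence for some generic $A$, and then for all small $\varepsilon$. It gives a zero of $\omega_\varepsilon|_Y$ that tends to the origin of the chart, which is not in $U_I$. So $\omega_\varepsilon|_Y$ has more zeros than $\omega_0|_Y$.
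\end{proof}

\section{Euclidean distance degree of Schubert varieties}\label{sec:Schubert}

From now on $\cF=\Gr(k,\CC^n)$. Let $\cS$ be the tautological subbundle and $x_1,\dots,x_k$ the Chern roots of $\cS^*$. We compute $\sigma$ with the resolution of conormal varieties of symmetric rank loci used in \cite{BR}. Sums of a similar shape occur as six-vertex partition functions in \cite{GGMW}.

\begin{proposition}\label{prop:sigma}
We have $\sigma=\sigma_k(x)$, where
\[
\sigma_k(x)\coloneqq\sum_{S\subseteq[k]}\;\prod_{\substack{r,s\in S\\r\le s}}\frac{x_r+x_s}{1-x_r-x_s}\prod_{\substack{r\in S\\ s\in[k]\setminus S}}\frac{x_r+x_s}{x_r-x_s}.
\]
The substitution $x_r=u_r/(1+u_r)$ turns $\sigma_k(x)$ into $R_k(u)$.
\end{proposition}
\begin{proof}
Take $(b_1,b_2)=(1,0)$, and let $q$ be the section of $\Sym^2\cS^*$ obtained by restricting the form $I$. This bundle is generated by restrictions of symmetric forms on $\CC^n$, and all nondegenerate forms are equivalent. So $q$ is transverse to the rank strata, and the locus $D_m$ where $\dim\ker q=m$ is empty or smooth of codimension $\binom{m+1}2$.

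A pair $(X,t)\in\cE_\VV$ with $X$ symmetric is the same as a pair with $X\in\Sym^2\VV$ and $Xq=t\,\mathrm{id}_\VV$. For $t=0$ this means $X\in\Sym^2(\ker q)$. So the divisor $t=0$ on $\Gamma$ is supported on the closures of the bundles $\PP(\Sym^2\ker q)$ over $D_m$, $m\ge1$, each of dimension $d-1$. We claim that all their components occur with multiplicity one. Near a point of $D_m$, choose an analytic frame of $\cS$ with $q=\diag(I_{k-m},q_0)$. The entries of $q_0$ on and above the diagonal are part of a coordinate system. The equation $Xq=tI$ becomes $X=\diag(tI_{k-m},X_0)$ and $X_0q_0=tI_m$. Where $X_0$ is invertible, it says that $q_0=tX_0^{-1}$. The solutions there form a smooth variety with coordinates $t$, $X_0$, and the other coordinates on $\cF$. On it the set $t\ne0$ is dense and $t$ vanishes to first order, which proves the claim.

Let $\mathcal{W}$ be the tautological subbundle on the Grassmann bundle $\rho_m:\Gr(m,\cS)\to\cF$. The locus $\widetilde D_m$ where $\mathcal{W}\subseteq\ker q$ is the zero scheme of a section of $\mathcal{G}_m=\Sym^2\cS^*/\Sym^2(\cS/\mathcal{W})^*$, and this section is transverse to zero for the same reason as before. For $m'>m$, the part of $\widetilde D_m$ over $D_{m'}$ has dimension $d-\binom{m'+1}2+m(m'-m)<d-\binom{m+1}2$. So $\widetilde D_m$ is birational to $D_m$, and $\PP(\Sym^2\mathcal{W})$ over $\widetilde D_m$ maps birationally onto the $m$th part of the divisor $t=0$. This divisor has class $h$, and $1/(1-h)=1+h/(1-h)$. Therefore
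\[
\sigma=1+\sum_{m=1}^k(\rho_m)_*\Bigl(\frac{c_{\mathrm{top}}(\mathcal{G}_m)}{c(\Sym^2\mathcal{W})}\Bigr).
\]
The pushforward $(\rho_m)_*$ is computed by taking $x_r$, $r\in S$, as the Chern roots of $\mathcal{W}^*$, dividing by $\prod_{r\in S,\,s\notin S}(x_r-x_s)$, and summing over all $S$ of size $m$. This gives $\sigma_k(x)$. The substitution is checked factor by factor.
\end{proof}

To evaluate $\gamma(\Omega_J)$ we need to expand constructible functions in Euler obstructions. Let $K\subseteq[n]$ have $k$ elements. For $i\in K$, the \emph{partner} $i'$ is the least integer $j>i$ such that exactly half of $i,i+1,\dots,j$ lie in $K$. It may exceed $n$. This is the usual matching of parentheses, with an opening parenthesis at each element of $K$ and a closing one at every other positive integer. In particular the intervals $[i,i']$ are nested or disjoint. Let $K_0=\{i\in K:i'\le n\}$. For $S\subseteq K_0$, let $K^S$ be obtained from $K$ by replacing each element of $S$ with its partner.

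The next lemma is a form of known results on characteristic cycles in Grassmannians \cite{BF,BFL}. We include a proof in the conventions that we use.

\begin{lemma}\label{lem:Eu}
Let $\varphi$ be a function on $\Gr(k,\CC^n)$ with constant integer value $\varphi(K)$ on each cell $\Omega_K^\circ$. Then
\[
\varphi=\sum_K\Bigl(\sum_{S\subseteq K_0}(-1)^{|S|}\varphi(K^S)\Bigr)\Eu_{\Omega_K}.
\]
\end{lemma}
\begin{proof}
The cells form a Whitney stratification. By the local index formula of Dubson and Kashiwara (see \cite[Chapter~4]{Dimca}), the coefficient of $\Eu_{\Omega_K}$ is $\varphi(K)-\chi(L;\varphi)$, where $L$ is the complex link of $\Omega_K^\circ$. Recall that $L$ is the intersection of a normal slice, a small closed ball, and a nearby level set of a function whose differential is a nondegenerate conormal vector.

At $\spn\{e_i:i\in K\}$, the conormal space is spanned by the matrix units $E_{ij}$ with $i\in K$, $j\notin K$, and $i<j$. Let $N=\sum_{i\in K_0}E_{ii'}$, and let $E_{ij}$ be one of these units. If $i'\le j$, then $E_{ij}=-[E_{i'j},N]$. Otherwise $j=l'$ for some $l\in K$ with $l>i$, and $E_{ij}=[E_{il},N]$. The matrices $E_{i'j}$ and $E_{il}$ are upper triangular and preserve the base point. So the $B$-orbit of $N$ is dense in the conormal bundle. Nondegenerate conormal vectors form a dense open $B$-stable set, so $N$ is one of them.

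A normal slice consists of the spans of the vectors $e_i+\sum_{j>i,\,j\notin K}y_{ij}e_j$, $i\in K$, and $N$ is the differential of $\sum_{i\in K_0}y_{ii'}$. The compact torus of diagonal unitary matrices whose $i$th and $i'$th entries agree for all $i\in K_0$ preserves $L$ and the cells. So we may compute $\chi(L;\varphi)$ on its fixed locus, where only the coordinates $y_{ii'}$ can be nonzero. A fixed point whose nonzero coordinates are indexed by $S$ lies in $\Omega^\circ_{K^S}$, and $S\ne\varnothing$ on $L$. For $S\ne\varnothing$, the fixed points of $L$ with support contained in $S$ form a nonempty compact convex set. By inclusion--exclusion, those with support equal to $S$ contribute $(-1)^{|S|-1}\varphi(K^S)$ to $\chi(L;\varphi)$.
\end{proof}

Let $m_{KJ}$ be the number of bijections $\tau:K\to J$ with $i\le\tau(i)<i'$ for all $i\in K$, partners being taken for $K$. Clearly $m_{JJ}=1$, and $m_{KJ}=0$ unless $K\le J$.

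\begin{theorem}\label{thm:Schubert}
Let $a\ne b$ be real numbers and let $J\subseteq[n]$ have $k$ elements.
\begin{enumerate}[\upshape(i)]
\item The degree $\ED(\Omega_{a,b}(J))$ is given by \eqref{eq:main}.
\item The degrees are also the unique solution of the unitriangular system
\[
\sum_{K\le J}(-1)^{\ell(J)-\ell(K)}m_{KJ}\ED\bigl(\Omega_{a,b}(K)\bigr)=[u^{J-1}]F_k.
\]
\item If $J$ contains no two consecutive integers, then $\ED(\Omega_{a,b}(J))=[u^{J-1}]F_k$.
\end{enumerate}
\end{theorem}
\begin{proof}
For a constructible function $\varphi$, let $\langle\varphi\rangle=\int_\cF c_*(\varphi)\,\sigma_k(-x)^2$. By Theorem~\ref{thm:flag} and Proposition~\ref{prop:sigma},
\begin{equation}\label{eq:functional}
\langle\Eu_{\Omega_K}\rangle=(-1)^{\ell(K)}\ED\bigl(\Omega_{a,b}(K)\bigr).
\end{equation}
Consider the resolution
\[
\rho:\widetilde\Omega_J=\{\WW_1\subset\dots\subset\WW_k:\dim\WW_r=r,\;\WW_r\subseteq\EE_{j_r}\}\to\Omega_J,\qquad\rho(\WW)=\WW_k.
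\]
It is a tower of projective bundles $\PP(\EE_{j_s}/\WW_{s-1})$. On it we may take $x_s=c_1((\WW_s/\WW_{s-1})^*)$. The relative tangent bundle at stage $s$ has Chern class $(1+x_s)^{j_s}/\prod_{r<s}(1+x_s-x_r)$. Since $1/c(\EE_{j_s}/\WW_{s-1})=\prod_{r<s}(1-x_r)$, pushing forward along this stage amounts to multiplying by $\prod_{r<s}(x_s-x_r)$ and taking the coefficient of $x_s^{j_s-1}$. As $c_*(\rho_*1)=\rho_*c(\TT\widetilde\Omega_J)$ and $\dim\widetilde\Omega_J=\ell(J)$, changing the signs of the $x_r$ in the integrand gives
\[
(-1)^{\ell(J)}\langle\rho_*1\rangle=[x^{J-1}]\Bigl(\sigma_k(x)^2\prod_r(1-x_r)^{j_r}\prod_{r<s}\frac{x_s-x_r}{1-x_s+x_r}\Bigr).
\]
View this coefficient as a residue and substitute $x_r=u_r/(1+u_r)$. We have
\[
\frac{(1-x_r)^{j_r}}{x_r^{j_r}}\,dx_r=\frac{du_r}{u_r^{j_r}(1+u_r)^2},\qquad\frac{x_s-x_r}{1-x_s+x_r}=\frac{u_s-u_r}{1+2u_r+u_ru_s},
\]
and so
\begin{equation}\label{eq:tower}
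(-1)^{\ell(J)}\langle\rho_*1\rangle=[u^{J-1}]F_k.
\end{equation}

The condition $\WW_r\subseteq\EE_{j_r-1}$ defines a bundle of hyperplanes at stage $r$, possibly empty, with class $x_r$. These $k$ divisors have simple normal crossings, and $\rho$ maps their complement isomorphically onto $\Omega_J^\circ$. By inclusion--exclusion and adjunction, $c_*(1_{\Omega_J^\circ})=\rho_*\bigl(c(\TT\widetilde\Omega_J)/\prod_r(1+x_r)\bigr)$. As $1/(1-x_r)=1+u_r$, the same computation gives
\begin{equation}\label{eq:cell}
(-1)^{\ell(J)}\langle1_{\Omega_J^\circ}\rangle=[u^{J-1}]\Bigl(F_k\prod_r(1+u_r)\Bigr).
\end{equation}
By \cite{BFL}, the intersection cohomology complex of $\Omega_J$ has an irreducible characteristic cycle. Equivalently, $\Eu_{\Omega_J}=\sum_{K\le J}P_{K,J}(1)\,1_{\Omega_K^\circ}$; see also \cite{Jones}. With \eqref{eq:functional} and \eqref{eq:cell}, this proves (i).

The fiber of $\rho$ over $\spn\{e_i:i\in K\}$ is stable under the diagonal torus, and its Euler characteristic is the number of coordinate flags in it. This is the number of bijections $\tau:K\to J$ with $\tau(i)\ge i$ for all $i$. Replacing $K$ by $K^S$ imposes the further conditions $\tau(i)\ge i'$ for $i\in S$. So Lemma~\ref{lem:Eu} and inclusion--exclusion give $\rho_*1=\sum_Km_{KJ}\Eu_{\Omega_K}$. With \eqref{eq:functional} and \eqref{eq:tower}, this proves (ii).

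For (iii), let $\tau$ be counted by $m_{KJ}$ and let $i\in K$, with $i'-i=2m-1$. The $m$ elements of $K\cap[i,i']$ are sent into $[i,i'-1]$, which contains $2m-1$ integers. As no two images are consecutive, both $i$ and $i'-1$ are images. But $i<\tau(l)<l'\le i'-1$ for every $l\in K$ with $i<l<i'$. Hence $\tau(i)=i$. So $K=J$, and (iii) follows from (ii).
\end{proof}

For $k=2$, the set $J=\{j-1,j\}$ gives a Grassmannian of degree $\binom j2$. All other cases are covered by one cubic polynomial.

\begin{corollary}[Schubert varieties of $2$-planes]\label{cor:lines}
If $j\ge i+2$, then
\[
\ED\bigl(\Omega_{a,b}(\{i,j\})\bigr)=i(2i-1)j-i(2i^2-1).
\]
\end{corollary}
\begin{proof}
From \eqref{eq:R} we get $R_2(u,v)=\dfrac{(1+u)(1+v)(1+3uv)}{(1-u)(1-v)(1-uv)}$. So $F_2=G/(1-v)^2$, where
\[
G(u,v)=\frac{(v-u)(1+3uv)^2}{(1-u)^2(1-uv)^2(1+2u+uv)}.
\]
The coefficient of $u^{i-1}$ in $G$ is a polynomial in $v$ of degree at most $i$. For $l\le j$, the coefficient of $v^{j-1}$ in $v^l/(1-v)^2$ is $j-l$. By Theorem~\ref{thm:Schubert}(iii), the degree is thus the coefficient of $u^{i-1}$ in
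\[
jG(u,1)-\frac{\partial G}{\partial v}(u,1)=j\,\frac{1+3u}{(1-u)^3}-\frac{1+10u+u^2}{(1-u)^4},
\]
which is $j(2i^2-i)-(2i^3-i)$.
\end{proof}

The variety denoted $S_{ij}$ in \cite{FRS} corresponds to $J=\{n+1-j,n+1-i\}$. For the singular varieties $J=\{2,4\},\{2,5\},\{3,5\}$, Corollary~\ref{cor:lines} gives $10$, $16$, $24$, in agreement with the values computed there. For $k=3$, writing $s_1,s_2,s_3$ for the elementary symmetric polynomials in $u_1,u_2,u_3$, we have
\[
R_3=\frac{1+3s_2+s_3(8+s_1+8s_2+19s_3)}{(1-u_1u_2)(1-u_1u_3)(1-u_2u_3)}\prod_{r=1}^3\frac{1+u_r}{1-u_r}.
\]
Sets containing $1$ reduce to the case $k=2$. For the other proper Schubert varieties in $\Gr(3,\CC^6)$, Theorem~\ref{thm:Schubert}(ii) gives
\[
\begin{array}{c|ccccccccc}
J&234&235&245&345&236&246&256&346&356\\ \hline
{[u^{J-1}]F_3}&4&20&30&19&36&104&76&88&128\\
\ED(\Omega_{a,b}(J))&4&16&24&10&32&104&52&52&102
\end{array}
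\]
The varieties indexed by $256$ and $346$ correspond under orthogonal complementation, up to reversing the coordinates. Their degrees must therefore agree, although this symmetry is not visible in $F_3$.

\section{Growth of the Euclidean distance degree}\label{sec:growth}

The table shows that a Schubert variety can have a much larger degree than the ambient Grassmannian, whose degree here is $20$. We now determine how much larger for fixed $k$. Put $m=k(k+1)/2$. The upper bound is a B\'ezout count for a quadratically constrained quadratic program, as in \cite{NR}.

\begin{proposition}\label{prop:upper}
For every $J$ we have $\displaystyle\ED\bigl(\Omega_{a,b}(J)\bigr)\le2^{m-k}\binom{j_1+\dots+j_k}{m}$.
\end{proposition}
\begin{proof}
The matrices $Z\in\CC^{n\times k}$ whose $r$th column lies in $\EE_{j_r}$ form a vector space of dimension $e=j_1+\dots+j_k$. On it, the $m$ equations $Z^\tp Z=I$ have independent differentials at every solution, as one sees from the directions $Z\eta$ with $\eta$ upper triangular. Let $\Omega'$ be the dense open set of $\VV\in\Omega_J^\circ$ for which all $\VV\cap\EE_{j_r}$ are nondegenerate. By the Gram--Schmidt process, the map from solutions to their column spaces is an unramified covering of degree $2^k$ over $\Omega'$.

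For generic $A$, all stationary points of $\delta_A$ lie in $\Omega'$, by Lemma~\ref{lem:good} applied to the complement of the $B$-stable cell and by the same dimension count with $Q=I$ fixed; the proof of that lemma shows that $\omega_0$ is already a submersion in $(\VV,A)$. Each stationary point thus gives $2^k$ isolated solutions of the Lagrange system for $\tr(Z^\tp AZ)$. This system has $m$ equations of bidegree $(2,0)$ and $e$ equations of bidegree $(1,1)$ in the $e$ entries of $Z$ and the $m$ multipliers. By the multihomogeneous B\'ezout bound \cite{MS}, it has at most $2^m\binom em$ isolated solutions.
\end{proof}

For the lower bound we extract coefficients of $F_k$ at widely spaced indices. Let $\mathcal{R}_k$ be the ring of rational functions in $u_1,\dots,u_k$ whose denominators are products of factors $1-cu_r$ and $1-u_r(c+c'u_s)$, with $r<s$ and $c,c'\in\CC$. It contains $F_k$. We treat $J$ as an integer vector and write $\zeta^J=\prod_r\zeta_r^{j_r}$.

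\begin{lemma}\label{lem:exp}
Let $F\in\mathcal{R}_k$. There are a constant $C$ and polynomials $p_\zeta$, indexed by $\zeta\in(\CC^\times)^k$ and all but finitely many zero, such that $[u^{J-1}]F=\sum_\zeta p_\zeta(J)\zeta^J$ whenever $j_s>j_1+\dots+j_{s-1}+C$ for all $s$. They are given by
\[
p_\zeta(J)\zeta^J=(-1)^k\Res_{u_1=1/\zeta_1}\cdots\Res_{u_k=1/\zeta_k}F(u)\,u^{-J}.
\]
\end{lemma}
\begin{proof}
In a mixed factor of the denominator, $u_k$ always comes multiplied by an earlier variable. So the coefficient of $u_1^{j_1-1}\cdots u_{k-1}^{j_{k-1}-1}$ in $F$ is a polynomial in $u_k$ of degree at most $j_1+\dots+j_{k-1}+O(1)$, divided by a fixed product of factors $1-cu_k$. For $C$ large, its product with $u_k^{-j_k}$ has no residue at infinity. Its residue at $0$ is then minus the sum of its residues at the points $1/c$. These residues commute with expansion in the other variables, because the mixed factors are nonzero when $u_k$ is bounded and the other variables are small. Finally, the residue of $Fu_k^{-j_k}$ at $u_k=1/c$ is $c^{j_k}$ times a polynomial in $j_k$ with coefficients in $\mathcal{R}_{k-1}$. The lemma follows by induction on $k$.
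\end{proof}

\begin{theorem}\label{thm:growth}
For each $k\ge1$ there are constants $c_k,C_k>0$ such that, for all $n>k$,
\[
c_k\,n^{k(k+1)/2}\le\max_{J\subseteq[n],\,|J|=k}\ED\bigl(\Omega_{a,b}(J)\bigr)\le C_k\,n^{k(k+1)/2}.
\]
\end{theorem}
\begin{proof}
The upper bound follows from Proposition~\ref{prop:upper}. In \eqref{eq:R}, only the terms with $k\in S$ have a pole at $u_k=1$, coming from the factor $2u_k/(1-u_k)$. At $u_k=1$, the factor linking $k$ with $r<k$ equals $\kappa_r\coloneqq(1+3u_r)/(1-u_r)$, whether or not $r\in S$. Hence
\[
(1-u_k)R_k\big|_{u_k=1}=2R_{k-1}\prod_{r<k}\kappa_r,\qquad(1-u_k)^2F_k\big|_{u_k=1}=F_{k-1}\prod_{r<k}\kappa_r,
\]
with $R_0=F_0=1$. It follows that $F_s\prod_{r\le s}\kappa_r^{k-s}$ has a pole of order exactly $k-s+2$ at $u_s=1$, and that its leading Laurent coefficient is a nonzero multiple of $F_{s-1}\prod_{r<s}\kappa_r^{k-s+1}$. Apply Lemma~\ref{lem:exp} to $F_k$, and let $\mathbf{1}=(1,\dots,1)$. Taking leading coefficients in $j_k,j_{k-1},\dots,j_1$ in turn, we see that $p_{\mathbf{1}}$ contains the monomial $j_kj_{k-1}^2\cdots j_1^k$. So $\deg p_{\mathbf{1}}\ge m$.

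Let $T_r$ be the operator that increases $j_r$ by one. For each $\zeta\ne\mathbf{1}$ with $p_\zeta\ne0$, choose $r$ with $\zeta_r\ne1$. A large power of $(T_r-\zeta_r)/(1-\zeta_r)$ annihilates $p_\zeta(J)\zeta^J$ and preserves the top homogeneous part of $p_{\mathbf{1}}$. Apply the product of these operators. Choose a positive integer vector $v$ with $v_s>v_1+\dots+v_{s-1}$ for all $s$, at which that top part is nonzero. For large integers $t$, we obtain a fixed linear combination of the coefficients $[u^{J-1}]F_k$ at $J=tv+w$, with $w$ in a fixed finite set, whose absolute value is at least a positive constant times $t^m$. So one of these coefficients is also at least a positive constant times $t^m$ in absolute value. For $t=\lfloor n/(2v_k)\rfloor$ and $n$ large, these sets $J$ lie in $[n]$ and contain no two consecutive integers. Theorem~\ref{thm:Schubert}(iii) gives the lower bound for large $n$. The finitely many other $n$ are covered by decreasing $c_k$.
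\end{proof}

\section{Conclusion}

The Euclidean distance degrees of all Schubert varieties of $k$-planes are determined by the rational function $F_k$. As for the manifolds in \cite{LLY}, they do not depend on the model parameters, and the same is true of Schubert varieties in two-step flag manifolds. Schubert conditions do, however, raise the algebraic complexity of the nearest point problem, from order $n^k$ to order $n^{k(k+1)/2}$ in the worst case. Unlike \cite{LLY}, we count the stationary points without giving closed forms for them.

Two questions remain. For flags with three or more steps, Theorem~\ref{thm:flag} gives only an upper bound. Proposition~\ref{prop:sharp} shows that a correction term is needed, and we know neither its value nor whether it depends on $b$. Also, the formulas in Theorem~\ref{thm:Schubert} involve signs, and it would be useful to have a family of combinatorial objects counted by $\ED(\Omega_{a,b}(J))$.

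\begin{thebibliography}{99}

\bibitem{Aluffi} P.~Aluffi. Chern classes for singular hypersurfaces. \emph{Trans. Amer. Math. Soc.}, 351:3989--4026, 1999.

\bibitem{AH} P.~Aluffi and C.~Harris. The Euclidean distance degree of smooth complex projective varieties. \emph{Algebra Number Theory}, 12:2005--2032, 2018.

\bibitem{AM} P.~Aluffi and L.~C. Mihalcea. Chern classes of Schubert cells and varieties. \emph{J. Algebraic Geom.}, 18:63--100, 2009.

\bibitem{BF} B.~D. Boe and J.~H.~G. Fu. Characteristic cycles in Hermitian symmetric spaces. \emph{Canad. J. Math.}, 49:417--467, 1997.

\bibitem{BR} H.-C. Graf von Bothmer and K.~Ranestad. A general formula for the algebraic degree in semidefinite programming. \emph{Bull. Lond. Math. Soc.}, 41:193--197, 2009.

\bibitem{BFL} P.~Bressler, M.~Finkelberg, and V.~Lunts. Vanishing cycles on Grassmannians. \emph{Duke Math. J.}, 61:763--777, 1990.

\bibitem{Dimca} A.~Dimca. \emph{Sheaves in topology}. Springer, Berlin, 2004.

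\bibitem{DHOST} J.~Draisma, E.~Horobe\c{t}, G.~Ottaviani, B.~Sturmfels, and R.~R. Thomas. The Euclidean distance degree of an algebraic variety. \emph{Found. Comput. Math.}, 16:99--149, 2016.

\bibitem{FH} H.~Friedman and S.~Ho\c{s}ten. Grassmann and flag varieties in linear algebra, optimization, and statistics: an algebraic perspective. \emph{arXiv:2505.15969}, 2025.

\bibitem{FHR} H.~Friedman, S.~Ho\c{s}ten, and A.~Rosana. Euclidean distance optimization within the Grassmannian. \emph{arXiv:2610.02018}, 2026.

\bibitem{FRS} H.~Friedman, A.~Rosana, and B.~Sturmfels. Distance optimization in the Grassmannian of lines. \emph{arXiv:2601.22843}, 2026.

\bibitem{Fulton} W.~Fulton. \emph{Intersection theory}. Springer, Berlin, second edition, 1998.

\bibitem{GGMW} A.~Garbali, J.~de Gier, W.~Mead, and M.~Wheeler. Symmetric functions from the six-vertex model in half-space. \emph{arXiv:2312.14348}, 2023.

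\bibitem{Ginsburg} V.~Ginsburg. Characteristic varieties and vanishing cycles. \emph{Invent. Math.}, 84:327--402, 1986.

\bibitem{Huh} J.~Huh. The maximum likelihood degree of a very affine variety. \emph{Compos. Math.}, 149:1245--1266, 2013.

\bibitem{Jones} B.~F. Jones. Singular Chern classes of Schubert varieties via small resolution. \emph{Int. Math. Res. Not. IMRN}, (8):1371--1416, 2010.

\bibitem{Kleiman} S.~L. Kleiman. The transversality of a general translate. \emph{Compositio Math.}, 28:287--297, 1974.

\bibitem{LLY} Z.~Lai, L.-H. Lim, and K.~Ye. Euclidean distance degree in manifold optimization. \emph{arXiv:2502.10336}, 2025.

\bibitem{LS} A.~Lascoux and M.-P. Sch\"utzenberger. Polyn\^omes de Kazhdan \& Lusztig pour les grassmanniennes. \emph{Ast\'erisque}, 87--88:249--266, 1981.

\bibitem{Mac} R.~D. MacPherson. Chern classes for singular algebraic varieties. \emph{Ann. of Math. (2)}, 100:423--432, 1974.

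\bibitem{MRW} L.~G. Maxim, J.~I. Rodriguez, and B.~Wang. Euclidean distance degree of the multiview variety. \emph{SIAM J. Appl. Algebra Geom.}, 4:28--48, 2020.

\bibitem{MS} A.~Morgan and A.~Sommese. A homotopy for solving general polynomial systems that respects $m$-homogeneous structures. \emph{Appl. Math. Comput.}, 24:101--113, 1987.

\bibitem{NR} J.~Nie and K.~Ranestad. Algebraic degree of polynomial optimization. \emph{SIAM J. Optim.}, 20:485--502, 2009.

\bibitem{PR} S.~Promtapan and R.~Rim\'anyi. Characteristic classes of symmetric and skew-symmetric degeneracy loci. \emph{arXiv:1908.07373}, 2019.

\bibitem{Richardson} R.~W. Richardson. Conjugacy classes in Lie algebras and algebraic groups. \emph{Ann. of Math. (2)}, 86:1--15, 1967.

\bibitem{Schurmann} J.~Sch\"urmann. Chern classes and transversality for singular spaces. In \emph{Singularities in geometry, topology, foliations and dynamics}, pages 207--231. Birkh\"auser, Cham, 2017.

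\end{thebibliography}
\end{document}
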